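\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfA}{\boldsymbol{A}}
\newcommand{\bfB}{\boldsymbol{B}}
\newcommand{\bfD}{\boldsymbol{D}}
\newcommand{\bfI}{\boldsymbol{I}}
\newcommand{\bfQ}{\boldsymbol{Q}}
\newcommand{\bfR}{\boldsymbol{R}}
\newcommand{\bfU}{\boldsymbol{U}}
\newcommand{\bfV}{\boldsymbol{V}}
\newcommand{\bfW}{\boldsymbol{W}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfY}{\boldsymbol{Y}}
\newcommand{\bfZ}{\boldsymbol{Z}}
\newcommand{\tX}{\boldsymbol{\mathscr{X}}}
\newcommand{\tZ}{\boldsymbol{\mathscr{Z}}}
\newcommand{\bbR}{\mathbb{R}}
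\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{{\top}}
\newcommand{\mode}[1]{{(#1)}}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}

\title{HOQRI Revisited: A Short Proof of Convergence to the Set of Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sun, Bhat, Wang, and Huang that higher-order QR iteration (HOQRI) for the Tucker decomposition converges to the set of stationary points. Instead of the factor matrices, we follow the approximating tensor that they determine. One matrix identity shows that the squared change of this tensor in a step equals the gain in the objective, and that every limit point is stationary. The proof uses only matrix multiplication and compactness. It needs no assumption on ranks or spectral gaps, and it covers rank-deficient limits, for which a step of the original argument requires further justification.
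\end{abstract}

\section{Introduction}

The Tucker decomposition compresses a multiway array into a small core tensor and one factor matrix per mode \cite{tucker,kolda}. Fitting it by least squares is a nonconvex problem, and the usual algorithms update the factors in turn. Higher-order orthogonal iteration (HOOI) \cite{delathauwer} does so with a truncated singular value decomposition (SVD). The higher-order QR iteration (HOQRI) of Sun, Bhat, Wang, and Huang \cite{sun} uses a matrix product and a QR factorization, arranged so that large sparse tensors require little memory.

Their main theorem \cite[Theorem~2]{sun} states that the iterates of HOQRI approach the set of stationary points, without a nondegeneracy assumption. The proof has three stages. Monotonicity is obtained from a linear lower bound and the Procrustes problem. The gradient in the factor being updated is then bounded through the nuclear norm and the Cauchy interlacing theorem. Finally, the other factors are reached by arguing that consecutive iterates span nearly the same subspaces.

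We replace all three stages by one identity, Lemma~\ref{lmm:identity}, which is proved by multiplying two matrices. Applied to a step of HOQRI, it gives an equation between two consecutive approximations of the data. The trace of this equation gives monotonicity (Theorem~\ref{thm:obj}), and its limit gives stationarity (Theorem~\ref{thm:converge}). No singular values, gradient estimates, or comparisons of subspaces occur.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation, which follows \cite{sun}, and recalls the algorithm.

\subsection{Tensors and notations}

The data tensor is $\tX\in\bbR^{I_1\times\cdots\times I_N}$. Its mode-$n$ unfolding, written $\bfX_\mode{n}$ or $[\tX]_\mode{n}$, has rows labeled by the $n$th index and columns labeled lexicographically by the others. All norms and inner products are the entrywise Euclidean ones, so $\langle\tX,\tZ\rangle=\tr(\bfX_\mode{n}\bfZ_\mode{n}^\T)$ for every $n$. For a list of matrices $\{\bfB\}=\{\bfB^\mode{1},\ldots,\bfB^\mode{N}\}$, the product of $\tX$ with $\bfB^\mode{n}$ along every mode $n$ is denoted $\tX\times\{\bfB\}$. In terms of the Kronecker product,
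\[
[\tX\times\{\bfB\}]_\mode{n}=\bfB^\mode{n}\bfX_\mode{n}\Big(\bigotimes_{\nu\neq n}\bfB^\mode{\nu}\Big)^\T .
\]
We write $\St(I,K)=\{\bfU\in\bbR^{I\times K}:\bfU^\T\bfU=\bfI\}$ for the Stiefel manifold, which is compact.

\subsection{Tucker decomposition}

Given ranks $1\le K_n\le I_n$, the Tucker problem with the core eliminated \cite{delathauwer} is
\begin{equation}\label{prob:main}
\maximize_{\{\bfU\}}~~f(\{\bfU\})=\|\tX\times\{\bfU^\T\}\|^2
\qquad\text{subject to}~~\bfU^\mode{n}\in\St(I_n,K_n),~~n=1,\ldots,N.
\end{equation}
For a feasible $\{\bfU\}$, put
\[
\bfW^\mode{n}=\bigotimes_{\nu\neq n}\bfU^\mode{\nu},\qquad
\bfY_\mode{n}=\bfX_\mode{n}\bfW^\mode{n},\qquad
\bfA^\mode{n}=\bfY_\mode{n}\bfY_\mode{n}^\T\bfU^\mode{n}.
\]
Then $\bfW^\mode{n}$ has orthonormal columns and $f(\{\bfU\})=\|\bfU^{\mode{n}\T}\bfY_\mode{n}\|^2$. The \emph{approximation} determined by $\{\bfU\}$ is the tensor $\tZ=\tX\times\{\bfU\bfU^\T\}$, with unfoldings
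\begin{equation}\label{eq:Z}
\bfZ_\mode{n}=\bfU^\mode{n}\bfU^{\mode{n}\T}\bfX_\mode{n}\bfW^\mode{n}\bfW^{\mode{n}\T}.
\end{equation}
Thus $\tZ$ is an orthogonal projection of $\tX$, and
\begin{equation}\label{eq:proj}
f(\{\bfU\})=\|\tZ\|^2=\langle\tX,\tZ\rangle\le\|\tX\|^2 .
\end{equation}

Algorithm~\ref{alg:hoqri} states HOQRI, with $t$ counting updates of single factors. If $\bfA_t^\mode{n}$ is rank deficient, its QR factorization does not determine the range of $\bfQ$. We allow every choice.

\begin{algorithm}[ht]
\caption{Higher-order QR iteration (HOQRI) \cite{sun}}\label{alg:hoqri}
\begin{algorithmic}[1]
\STATE choose any feasible $\{\bfU_0\}$
\FOR{$t=0,1,2,\ldots$}
\STATE $n\leftarrow(t\bmod N)+1$
\STATE form $\bfA_t^\mode{n}$ from $\{\bfU_t\}$ and factor it as $\bfA_t^\mode{n}=\bfQ\bfR$ with $\bfQ\in\St(I_n,K_n)$
\STATE $\bfU_{t+1}^\mode{n}\leftarrow\bfQ$, and $\bfU_{t+1}^\mode{\nu}\leftarrow\bfU_t^\mode{\nu}$ for $\nu\neq n$
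\ENDFOR
\end{algorithmic}
\end{algorithm}

Updates of this kind go back to the TUCKALS3 method of Kroonenberg and de Leeuw \cite{kroonenberg80}, also called alternating subspace iteration, which takes the orthonormal polar factor of $\bfA^\mode{n}$. A Gram--Schmidt version for three-way arrays appears in \cite{kroonenberg89}. Li and Zhang \cite{lizhang} study polar updates and shifted variants for more general objectives.

\section{Problem Statement}\label{sec:statement}

A step of a cyclic method gives information about one factor, whereas stationarity is a condition on all $N$ factors at the same point. To combine the information from $N$ steps, one needs a quantity that changes little during a sweep.

The customary choice is the list of factor subspaces, and controlling these calls for some nondegeneracy. For HOOI, Xu \cite{xu} assumes a gap in the singular values of each $\bfY_\mode{n}$ at a limit point. The analysis of TUCKALS3 in \cite{kroonenberg80} assumes that $\bfU^{\mode{n}\T}\bfA^\mode{n}$ is positive definite; see \cite[\S1.3]{xu}. Li, Wang, and Yang \cite{liwangyang} recently pointed out gaps in that analysis and gave a new treatment of both methods, including complex tensors. Their tools are canonical angles and error bounds that require an eigenvalue gap or full column rank \cite[Lemmas~2.2 and~2.4]{liwangyang}.

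The proof in \cite{sun} also follows the subspaces. From the fact that the gradient in the updated factor tends to zero, it infers that $d(\bfU_{t+1}^\mode{n},\bfU_t^\mode{n})\to0$, where
\begin{equation}\label{eq:dist}
d(\bfU,\bfV)=\min_{\bfQ\text{ orthogonal}}\|\bfU-\bfV\bfQ\|^2 .
\end{equation}
When $\bfA_t^\mode{n}$ is nearly rank deficient, however, an arbitrarily small gradient can accompany a rotation by a fixed angle (Example~\ref{ex:jump} in the appendix). Our goal is to prove the unconditional theorem without this inference.

\section{Proposed Approach: Following the Approximation}

The quantity that we follow through a sweep is the approximation $\tZ$.

\subsection{The residual identity}

\begin{lemma}\label{lmm:identity}
Let $\{\bfU\}$ be feasible, with approximation $\tZ$. Let $\tZ'$ be the approximation after $\bfU^\mode{n}$ is replaced by any $\bfV\in\St(I_n,K_n)$. Then
\begin{equation}\label{eq:identity}
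[\tX-\tZ']_\mode{n}[\tZ]_\mode{n}^\T=(\bfI-\bfV\bfV^\T)\bfA^\mode{n}\bfU^{\mode{n}\T}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $n$. The replacement does not change $\bfW$, so \eqref{eq:Z} gives $(\bfX-\bfZ')\bfW=(\bfI-\bfV\bfV^\T)\bfY$. Multiply on the right by $\bfY^\T\bfU\bfU^\T$, and use $\bfW\bfY^\T\bfU\bfU^\T=\bfZ^\T$ and $\bfY\bfY^\T\bfU=\bfA$.
\end{proof}

\subsection{Intuition}

A column of a factor that carries almost no weight in the core may turn sharply, but this hardly changes $\tZ$. The idea of following the represented tensor comes from work on alternating least squares. Espig, Hackbusch, and Khachatryan \cite{espig}, partly following Mohlenkamp \cite{mohlenkamp}, view each step as an orthogonal projection and control the change of the tensor by the change of the objective. Equation \eqref{eq:normal} and Theorem~\ref{thm:obj} below are HOQRI counterparts of their normal equation and descent formula.

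Their stationarity theorem assumes that certain ranks do not drop in the limit, and they note that in a general tensor format one representation of a tensor can be stationary while another is not \cite[Theorem~4.13 and Remark~4.2]{espig}. For \eqref{prob:main}, Lemma~\ref{lmm:identity} removes this obstacle. Stationarity turns out to be an equation in $\tZ$ alone, extending the familiar conditions $(\bfX-\bfZ)\bfZ^\T=0$ and $(\bfX-\bfZ)^\T\bfZ=0$ of low-rank matrix approximation. A step of HOQRI satisfies the same equation with one copy of $\tZ$ advanced in time. Both equations are polynomial, so they pass to the limit whatever the ranks do.

\section{Convergence Analysis}\label{sec:analysis}

Let $\{\bfU_t\}$ be any sequence generated by Algorithm~\ref{alg:hoqri}. Write $\tZ_t$ for its approximations and $f_t=f(\{\bfU_t\})$. If step $t$ updates mode $n$, then the range of $\bfV=\bfU_{t+1}^\mode{n}$ contains that of $\bfA_t^\mode{n}$, so the right side of \eqref{eq:identity} vanishes:
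\begin{equation}\label{eq:normal}
[\tX-\tZ_{t+1}]_\mode{n}[\tZ_t]_\mode{n}^\T=0,\qquad n=(t\bmod N)+1 .
\end{equation}
This is the only property of the algorithm that we use.

\subsection{Objective convergence}

We first obtain the monotonicity result \cite[Theorem~1]{sun}, with an exact expression for the gain.

\begin{theorem}\label{thm:obj}
For every $t\ge0$, we have $f_{t+1}-f_t=\|\tZ_{t+1}-\tZ_t\|^2$. Consequently $\tZ_{t+1}-\tZ_t\to0$.
\end{theorem}

\begin{proof}
The trace of \eqref{eq:normal}, together with \eqref{eq:proj}, gives $\langle\tZ_{t+1},\tZ_t\rangle=\langle\tX,\tZ_t\rangle=f_t$. Hence
\[
\|\tZ_{t+1}-\tZ_t\|^2=f_{t+1}-2f_t+f_t=f_{t+1}-f_t .
\]
So $f_t$ is nondecreasing. It is bounded by $\|\tX\|^2$, and therefore its increments tend to zero.
\end{proof}

\subsection{The Riemannian gradient}

We recall the notion of stationarity used in \cite{sun}; see \cite{absil} for background. The Riemannian gradient $\grad f$ has one block per factor. Block $n$ is the orthogonal projection of the Euclidean gradient $2\bfA^\mode{n}$ onto the tangent space $\{\bfD:\bfU^{\mode{n}\T}\bfD\text{ is skew-symmetric}\}$. Dropping the index, $(\bfI-\bfU\bfU^\T)\bfA$ is tangent, and $\bfU(\bfU^\T\bfA)$ is normal because $\bfU^\T\bfA$ is symmetric. This gives the usual formula
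\begin{equation}\label{eq:grad}
\grad_{\bfU^\mode{n}}f=2(\bfI-\bfU^\mode{n}\bfU^{\mode{n}\T})\bfA^\mode{n}.
\end{equation}

\begin{definition}[Stationary set]
The set $\cU^\ast$ consists of the feasible points of \eqref{prob:main} at which $\grad f=0$.
\end{definition}

By \eqref{eq:grad}, the case $\bfV=\bfU^\mode{n}$ of Lemma~\ref{lmm:identity}, multiplied on the right by $2\bfU^\mode{n}$, reads
\begin{equation}\label{eq:gradZ}
\grad_{\bfU^\mode{n}}f=2\,[\tX-\tZ]_\mode{n}[\tZ]_\mode{n}^\T\,\bfU^\mode{n}.
\end{equation}

\subsection{Convergence to the stationary set}

\begin{theorem}\label{thm:converge}
For every data tensor, all ranks $1\le K_n\le I_n$, and every initialization, each limit point of the HOQRI iterates belongs to $\cU^\ast$, and
\begin{equation}\label{eq:converge}
\lim_{t\to\infty}~\inf_{\{\bfV\}\in\cU^\ast}~\sum_{n=1}^N\|\bfU_t^\mode{n}-\bfV^\mode{n}\|^2=0 .
\end{equation}
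\end{theorem}

\begin{proof}
Suppose $\{\bfU_{t_j}\}\to\{\bar{\bfU}\}$. By continuity, $\tZ_{t_j}$ tends to the approximation $\bar{\tZ}$ determined by $\{\bar{\bfU}\}$. Fix a mode $n$, and let $s_j$ be the step among $t_j,\ldots,t_j+N-1$ that updates it. Both $\tZ_{s_j}$ and $\tZ_{s_j+1}$ are at most $N$ steps from $\tZ_{t_j}$, so by Theorem~\ref{thm:obj} they also tend to $\bar{\tZ}$. Passing to the limit in \eqref{eq:normal} along $t=s_j$ yields
\[
[\tX-\bar{\tZ}]_\mode{n}[\bar{\tZ}]_\mode{n}^\T=0 .
\]
Since $n$ was arbitrary, \eqref{eq:gradZ} shows that $\{\bar{\bfU}\}\in\cU^\ast$.

The feasible set is compact, so every subsequence of the iterates has a further subsequence converging to a point of $\cU^\ast$. This proves \eqref{eq:converge}.
\end{proof}

\noindent\textbf{Remark.}
The conclusion of \cite[Theorem~2]{sun} is $d(\{\bfU_t\},\cU^\ast)\to0$, where the factors are compared by \eqref{eq:dist}. As $d(\bfU,\bfV)\le\|\bfU-\bfV\|^2$, it follows from \eqref{eq:converge}, whether the infimum over $\cU^\ast$ is taken jointly or factor by factor. As in \cite{sun}, convergence to a single point is not asserted.

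We never used that $\bfR$ is triangular. Both theorems therefore hold for any orthonormal polar factor in place of $\bfQ$, that is, for the real alternating subspace iteration of \cite{kroonenberg80,liwangyang}, again with no rank condition. The argument does not cover HOOI, because the range of its new factor need not contain that of $\bfA^\mode{n}$.

\section{Conclusions}

We proved that HOQRI converges to the set of stationary points by taking first the trace and then the limit of the single equation \eqref{eq:normal}. That equation involves only the data and its approximations, so rank deficiency and the nonuniqueness of the QR factorization need no separate treatment.

\appendix
\section{Complements to Sections~\ref{sec:statement} and~\ref{sec:analysis}}

Nothing in this appendix is used in the proofs above. We first give the example announced in Section~\ref{sec:statement}.

\begin{example}\label{ex:jump}
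Let $\tX\in\bbR^{3\times3\times1}$ have the single slice $\diag(1,1,0)$, and take the ranks $(2,2,1)$. With $\bfe_i$ the standard basis vectors and $0<\epsilon<1$, put
\[
\bfU^\mode{1}=\big[\bfe_1,~(\bfe_2+\bfe_3)/\sqrt2\big],\qquad
\bfU^\mode{2}=\big[\bfe_1,~\epsilon\bfe_2+\sqrt{1-\epsilon^2}\,\bfe_3\big],\qquad
\bfU^\mode{3}=1 .
\]
Then $\bfY_\mode{1}=[\bfe_1,\epsilon\bfe_2]$, the matrix $\bfA^\mode{1}=[\bfe_1,\epsilon^2\bfe_2/\sqrt2]$ has full column rank, and $\|\grad_{\bfU^\mode{1}}f\|=\epsilon^2$. The updated factor spans the plane of $\bfe_1$ and $\bfe_2$, so the subspace turns by $45^\circ$ for every $\epsilon$. This is a family of single steps, and it shows that the gradient alone does not control the motion of the subspace.

If rank-deficient factorizations are completed arbitrarily, the subspaces can also keep moving along one run. For the slice $\diag(1,0,0)$, with $\bfU^\mode{2}=[\bfe_1,\bfe_2]$ and $\bfU^\mode{3}=1$ throughout, the first factor may alternate between $[\bfe_1,\bfe_2]$ and $[\bfe_1,\bfe_3]$, since $\bfA^\mode{1}=\bfA^\mode{2}=[\bfe_1,0]$ and $\bfA^\mode{3}=1$ at every step.
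\end{example}

The proof of Theorem~\ref{thm:converge} also has a quantitative form. It bounds the full gradient, whereas the estimate in \cite{sun} concerns the block being updated.

\begin{proposition}
For every $t\ge0$, we have $\|\grad f(\{\bfU_t\})\|^2\le8N^2\|\tX\|^2(f_{t+N}-f_t)$. Hence, after $T$ sweeps,
\[
\min_{0\le k<T}\|\grad f(\{\bfU_{kN}\})\|^2\le\frac{8N^2\|\tX\|^4}{T}.
\]
\end{proposition}

\begin{proof}
Put $\delta=\sqrt{N(f_{t+N}-f_t)}$. Theorem~\ref{thm:obj} and the Cauchy--Schwarz inequality give $\|\tZ_r-\tZ_t\|\le\delta$ for $t\le r\le t+N$. Let $s\in\{t,\ldots,t+N-1\}$ be the step that updates mode $n$. By \eqref{eq:normal},
\[
[\tX-\tZ_t]_\mode{n}[\tZ_t]_\mode{n}^\T
=[\tX-\tZ_{s+1}]_\mode{n}[\tZ_t-\tZ_s]_\mode{n}^\T+[\tZ_{s+1}-\tZ_t]_\mode{n}[\tZ_t]_\mode{n}^\T .
\]
Since $\|\tX-\tZ_{s+1}\|^2+\|\tZ_t\|^2=\|\tX\|^2-f_{s+1}+f_t\le\|\tX\|^2$, the right side has norm at most $\sqrt2\,\delta\|\tX\|$. Now \eqref{eq:gradZ} gives $\|\grad_{\bfU^\mode{n}}f(\{\bfU_t\})\|^2\le8\delta^2\|\tX\|^2$. Summing over $n$ proves the first claim, and summing that over $t=0,N,\ldots,(T-1)N$ proves the second.
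\end{proof}

\end{document}
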